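\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\fz}{f_{\mathbf z}}
\newcommand{\wH}{\omega_{\mathrm H}}
\newcommand{\wc}{\omega_{\mathrm c}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Understanding the Price of Robustness in Nonparametric Regression with Power-Law Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A robust loss with scale parameter $\sigma$ pays for its stability with a bias. Under a $(1+\epsilon)$-moment condition with $0<\epsilon<1$, this bias is of order $\sigma^{-\epsilon}$, and the Huber loss makes the best possible trade. We show that it does not make the best trade for the power-law distributions that this condition is meant to model. We assume that the conditional tails are combinations of powers of index at least $1+\epsilon$, up to a remainder of index $1+\gamma$. The indices, the weights and the skewness may depend on the covariate arbitrarily. For regression in a reproducing kernel Hilbert space, we determine three rate exponents by matching upper and lower bounds. The first belongs to the classical losses (Huber, Tukey, Welsch, least squares and others), the second to the best convex loss of bounded curvature, and the third to the best estimator of any kind. They are strictly increasing for every $\gamma>\epsilon$. As $\gamma\to\infty$, the exponents of the squared error, in the number of observations per effective parameter, tend to
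\[
\frac{2\epsilon}{1+\epsilon}\;<\;\frac{\pi\epsilon}{\pi\epsilon+1-\epsilon}\;<\;\frac4\pi\arctan\sqrt\epsilon .
\]
In the same limit, the exponent $2\epsilon$ in the residual $\sigma^{-2\epsilon}$ of the comparison theorem of Feng and Wu can be raised to any number below $\pi\epsilon$ by a convex loss, and to no number above it. The minimax rate is attained, up to a logarithm, by an explicit transformation of the responses followed by a ridge fit. No tail index is estimated.
\end{abstract}

\section{Introduction and Overview}

This paper is about the bias that robust learning introduces when it estimates a conditional mean from responses of infinite variance. A robust loss limits the influence of large residuals. When the noise is skewed, those residuals carry part of the mean, and that part is lost. We ask how much of it can be recovered, and by which losses.

Our starting point is the work of Feng and Wu \cite{FW25}, which builds on \cite{FW22}. They study Huber regression in a reproducing kernel Hilbert space (RKHS) under a $(1+\epsilon)$-moment condition, motivated by Pareto- and $t$-like noise. In their comparison theorem the bias appears as a residual of order $\sigma^{-2\epsilon}$. They treat the Huber loss as representative, and they raise the question of which properties of a loss really matter. We answer this question for Pareto-like noise in terms of exact rate exponents. The rate depends on the shape of the loss, and the losses in common use do not have the right shape.

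\subsection{Robust risk minimization and two families of losses}

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample from a distribution $\rho$ with marginal $\rho_x$ and
\[
y=f^\star(x)+\varepsilon,\qquad \E[\varepsilon\mid x]=0 .
\]
Let $\HK$ be the RKHS of a nonzero continuous kernel $K$. For an even differentiable loss $\ell$ and $\lambda>0$, robust risk minimization computes
\begin{equation}\label{eq:scheme}
\fz\in\arg\min_{f\in\HK}\Big\{\frac1n\sum_{i=1}^n\ell(y_i-f(x_i))+\lambda\|f\|_K^2\Big\}.
\end{equation}
We call $\psi=\ell'/2$ the \emph{score} of the loss. The Huber score clips its argument to $[-\sigma,\sigma]$. With $K_x=K(x,\cdot)$, the stationary points of \eqref{eq:scheme} are the solutions of
\begin{equation}\label{eq:stationary}
\frac1n\sum_{i=1}^n\psi(y_i-f(x_i))K_{x_i}=\lambda f .
\end{equation}
As in \cite{FW25}, performance is measured by the prediction error $\|f-f^\star\|_{2,\rho}^2=\int(f-f^\star)^2\dd\rho_x$.

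We distinguish two overlapping families of losses.
\begin{itemize}
\item A loss is \emph{classical} if the weight $\psi(t)/t$ is nonnegative and nonincreasing on $(0,\infty)$. This covers the least squares, Huber, pseudo-Huber, Cauchy, Tukey, Welsch and Geman--McClure losses at every scale.
\item A loss is \emph{regular convex} if $\psi$ is Lipschitz, $\psi(1)=1$ and $0\le\psi'\le2$. This covers the Huber loss with $\sigma\ge1$. The value $\psi(1)=1$ is a normalization, and $2$ could be replaced by any larger constant.
\end{itemize}

\subsection{A close-up example: tails of index $4/3$}

Suppose that, given $x$, the response follows a skewed Student, Pareto or stable law with tail index at least $4/3$. The family and its parameters may change irregularly with $x$, within compact ranges. With $m$ observations per effective parameter, well-tuned Huber regression has squared error of order $m^{-1/2}$ in the worst case. A small oscillation in the second derivative of the loss, which keeps it convex and Lipschitz, reduces this to $m^{-\pi/(\pi+2)+o(1)}$. A different estimator reaches $m^{-2/3+o(1)}$.

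In general, let the tail index be at least $1+\epsilon$, and let the power-law description of the tails hold up to a remainder of index $1+\gamma$. The exponents that govern the problem are
\begin{equation}\label{eq:exponents}
\wH=\frac{2\epsilon}{1+\epsilon},\qquad
\wc=\frac{2\epsilon_*}{2\epsilon_*+1-\epsilon},\qquad
\omega_*=\frac2\pi\arccos\frac{\sin((1-\epsilon)\vartheta)}{\sin((1+\epsilon)\vartheta)},
\end{equation}
where
\[
\epsilon_*=\gamma\sin\frac{\pi\epsilon}{2\gamma},\qquad \vartheta=\frac{\pi}{2(2\gamma+1-\epsilon)} .
\]
The following table gives their limits. The last two columns are for $\gamma\to\infty$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Estimators & Exponent & $\gamma\downarrow\epsilon$ & $\gamma\to\infty$ & $\epsilon=0.1$ & $\epsilon=1/3$\\
\midrule
Classical losses & $\wH$ & $\wH$ & $2\epsilon/(1+\epsilon)$ & $0.18$ & $1/2$\\
Regular convex losses & $\wc$ & $\wH$ & $\pi\epsilon/(\pi\epsilon+1-\epsilon)$ & $0.26$ & $\pi/(\pi+2)$\\
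All estimators & $\omega_*$ & $\wH$ & $\frac4\pi\arctan\sqrt\epsilon$ & $0.39$ & $2/3$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The price of robustness: knowns and unknowns}

Under a moment condition alone, the exponent $\wH$ cannot be improved. This is known for mean estimation \cite{DLLO} and for linear regression \cite{SZF,TLSJ}. In particular, Tajdini, Lee, Scarlett and Jamieson \cite{TLSJ} obtain the minimax squared error $(d/n)^{\wH}$ in dimension $d$. Nonparametric analyses of the Huber loss \cite{FW25,FW22,FGZ,DLX} all carry a bias of order $\sigma^{-\epsilon}$. When three or more conditional moments are bounded, kernel ridge regression is already minimax optimal \cite{MMMG}. We therefore consider only $\epsilon<1$.

The lower bounds in this literature hide a little mass at a remote location that moves with $n$. A power-law tail cannot do this, because its remote part is tied to its visible part. Extreme value theory exploits the tie. Peng \cite{Peng} estimates an infinite-variance mean by fitting a Pareto tail with a single index; see also \cite{BMNY}. Conditional tail methods such as \cite{EGG} estimate the index locally, which requires it to vary regularly with $x$. Without such regularity, even a small neighborhood in $\mathcal X$ can mix a continuum of indices. To our knowledge, it was not known whether $\wH$ can be beaten in that case, what the minimax rate is, or whether a change of loss in \eqref{eq:scheme} can improve the exponent.

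Several of our tools have precedents. The duality between bias--variance bounds and two-point lower bounds for linear functionals is due to Donoho and Liu \cite{DL}. Polyanskiy and Wu \cite{PW} developed it further and evaluated the resulting extremal problems by complex analysis. Exponents of arcsine type also govern the deterministic extrapolation of completely monotone functions, as shown by Brown and Grabovsky \cite{BG}. The ridge predictor in Section~\ref{sec:rates} is that of Vovk \cite{Vovk} and Azoury and Warmuth \cite{AW}, and its analysis follows the exchangeability arguments of \cite{FoW,MR}.

\subsection{Contributions to the literature}

First, we determine the minimax rate of kernel regression with power-law noise, up to a logarithm, with no regularity of the tails in the covariate. It is polynomially faster than the rate available under a moment condition. The exponent $\omega_*$ is a harmonic measure in a slit strip, and both the estimator and the least favorable distributions are explicit.

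Second, we find the optimal form of the comparison theorem of \cite{FW25} for such noise. Among regular convex losses with Lipschitz constant of order $\sigma$, the best residual is $\sigma^{-2\epsilon_*+o(1)}$. This leads to the exact exponent $\wc$ for the scheme \eqref{eq:scheme}, which lies strictly between the Huber exponent and the minimax exponent.

Finally, we show that no classical loss benefits from the power-law structure. The lower bound holds simultaneously for all classical losses, all scales, all regularization parameters and all stationary points, so no tuning rule avoids it.

\medskip
\noindent\textbf{Road-map of the paper}: Section~\ref{sec:tails} introduces the tail model and the harmonic function behind \eqref{eq:exponents}. Section~\ref{sec:bias} solves the bias--variance problem for arbitrary scores, and Section~\ref{sec:convex} solves it for convex losses. Section~\ref{sec:rates} turns these results into learning rates and contains the main result, Theorem~\ref{thm:main}. Section~\ref{sec:discussion} discusses consequences and limitations, and Section~\ref{sec:conclusion} concludes.

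\medskip
\noindent\textbf{Notation and convention}. We fix $0<\epsilon<1$ and $\gamma>\epsilon$, and put
\[
a=(1-\epsilon)/2,\qquad \kappa=\max_x\sqrt{K(x,x)} .
\]
Thus $\wH=\epsilon/(\epsilon+a)$ and $\wc=\epsilon_*/(\epsilon_*+a)$. The symbols $\preccurlyeq$, $\succcurlyeq$ and $\asymp$ hide constants that may depend on $K$, on the constants in the assumptions, and on auxiliary parameters that are held fixed. They never depend on $n$, $m$, $\sigma$, $\lambda$, the distribution or the loss. We write $\int_{(\alpha)}$ for integration upward along the line $\re z=\alpha$.

\section{Knowing the Shape of the Tails Matters in Robust Learning}\label{sec:tails}

For $A\ge1$, let $\mathcal T(A)$ be the set of laws of real random variables $\xi$ with the following property. There are signed measures $\mu_+,\mu_-$ on $[\epsilon,\gamma]$, each of total variation at most $A$, such that
\begin{equation}\label{eq:class}
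\Big|\Pr(\pm\xi>t)-\int t^{-1-z}\mu_\pm(\mathrm dz)\Big|\le A\,t^{-1-\gamma},\qquad t\ge1 .
\end{equation}

\begin{assumption}\label{ass:tail}
For $\rho_x$-almost every $x$, the conditional law of $y$ given $x$ belongs to $\mathcal T(A)$.
\end{assumption}

Nothing is assumed about how $\mu_\pm$ depend on $x$. When they are multiples of point masses, we obtain the conditional form of the standard second-order Pareto condition \cite{HW},
\begin{equation}\label{eq:hall}
\Pr(\pm y>t\mid x)=c_\pm(x)\,t^{-1-z(x)}+O(t^{-1-\gamma}),\qquad z(x)\ge\epsilon .
\end{equation}
Student, Pareto, Fr\'echet, Burr, inverse gamma and stable laws have tails with asymptotic expansions in powers of $t$. If their index is at least $1+\epsilon$, they satisfy \eqref{eq:class} for every $\gamma$, with a suitable $A$. So does every law with all moments finite, with $\mu_\pm=0$. The class is also closed under mixing.

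Every law in $\mathcal T(A)$ satisfies
\begin{equation}\label{eq:weak}
\Pr(|\xi|>t)\le4A\,t^{-1-\epsilon},\qquad t>0,
\end{equation}
and in the limiting case $\gamma=\epsilon$ condition \eqref{eq:class} amounts to no more than such a bound. In particular, $|f^\star|\le M:=1+4A/\epsilon$, and the moment condition of \cite{FW25} holds with any exponent below $1+\epsilon$. The next lemma shows that the noise $\varepsilon$ satisfies Assumption~\ref{ass:tail} as well, with a larger constant.

\begin{lemma}\label{lem:shift}
If the law of $\xi$ belongs to $\mathcal T(A)$ and $|c|\le M$, then the law of $\xi-c$ belongs to $\mathcal T(A')$, where $A'$ depends only on $\epsilon$, $\gamma$ and $A$.
\end{lemma}

\begin{proof}
For $t\ge2M+2$, Taylor's formula gives
\[
(t\pm c)^{-1-z}=\sum_{0\le j\le\gamma-z}\binom{-1-z}{j}(\pm c)^j\,t^{-1-z-j}+O(t^{-1-\gamma}),
\]
uniformly in $z\in[\epsilon,\gamma]$. Integrate against $\mu_\pm$. The range $1\le t\le2M+2$ is covered by enlarging $A'$.
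\end{proof}

Write $\Delta(t)=\Pr(\xi>t)-\Pr(\xi<-t)$. For an odd, locally absolutely continuous $\psi$, Fubini's theorem gives
\begin{equation}\label{eq:bias}
\E\xi-\E\psi(\xi)=\int_0^\infty(1-\psi'(t))\,\Delta(t)\dd t ,
\end{equation}
provided that $\int_0^\infty|\psi'(t)|\Pr(|\xi|>t)\dd t<\infty$. This suggests studying the transform
\[
\Phi(z)=z\int_0^\infty(1-\psi'(t))\,t^{-1-z}\dd t,
\]
continued analytically to the left. For the Huber score it equals $\sigma^{-z}$. For every score that we use, $\Phi(0)=1$. The variance is governed by the size of $\Phi$ on the line $\re z=-a$, and the bias by its size on
\[
\Gamma=[\epsilon,\gamma]\cup\{z:\re z=\gamma\}.
\]
We are thus led to the following harmonic function. For $\delta\ge0$, let $S_\delta=\{z:-\delta\le\re z\le\gamma\}$, put $k=\pi/(2\gamma+2\delta)$, and define on $S_\delta$
\[
\zeta_\delta(z)=\frac{\sin(k(z+\delta))}{\sin(k(\epsilon+\delta))},\qquad
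\Theta_\delta(z)=\arccos\zeta_\delta(z),\qquad
h_\delta(z)=\frac2\pi\re\Theta_\delta(z).
\]
We use the principal branch of $\arccos$. Its two boundary values on the cut $[1,\infty)$ are purely imaginary and of opposite sign.

We use the maximum principle in the following form \cite{Ransford}. A subharmonic function on an open subset of a strip is nonpositive if it is bounded above and has nonpositive upper limit at every finite boundary point.

\begin{lemma}\label{lem:harmonic}
\begin{enumerate}
\item[(i)] The function $h_\delta:S_\delta\to[0,1]$ is continuous, and it is harmonic in the interior of $S_\delta\setminus\Gamma$. It equals $1$ on $\re z=-\delta$ and $0$ on $\Gamma$. Moreover, $h_a(0)=\omega_*$.
\item[(ii)] $h_\delta(\alpha+iv)\ge h_\delta(\alpha)$ for $-\delta<\alpha<\epsilon$ and $v\in\mathbb R$.
\item[(iii)] As $\alpha\downarrow0$ and $\delta\downarrow0$, we have $h_0(\alpha)=1-\alpha/\epsilon_*+o(\alpha)$ and $h_\delta(0)=1-\delta/\epsilon_*+o(\delta)$.
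\item[(iv)] $\wH<\wc<\omega_*<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\phi=k(\alpha+\delta)\in[0,\pi/2]$ and $s_*=\sin(k(\epsilon+\delta))<1$. Then
\[
\zeta_\delta(\alpha+iv)=(\sin\phi\cosh kv+i\cos\phi\sinh kv)/s_* .
\]
This point lies in the closed right half-plane. It is purely imaginary on the left edge of $S_\delta$, and it belongs to $[1,\infty)$ exactly on $\Gamma$. This proves (i), the value $h_a(0)$ being a substitution.

For (ii), let $\phi_0=\Theta_\delta(\alpha)$, so that $\cos\phi_0=\sin\phi/s_*$. In the right half-plane, $\re\arccos\zeta\ge\phi_0$ holds if and only if $(\re\zeta/\cos\phi_0)^2-(\im\zeta/\sin\phi_0)^2\le1$. At $\zeta=\zeta_\delta(\alpha+iv)$ the left-hand side is
\[
\cosh^2kv-\frac{\cos^2\phi}{s_*^2-\sin^2\phi}\,\sinh^2kv\le1 .
\]
Part (iii) follows from $\arccos u=\pi/2-u+o(u)$.

For (iv), the inequality $\sin(\pi u/2)>u$ on $(0,1)$ gives $\epsilon_*>\epsilon$, hence $\wH<\wc$. By (i), (ii) and the maximum principle, $h_a\ge\omega_*h_0$ on $S_0$, with equality at $0$. So the derivative along the real axis satisfies $h_a'(0)\ge-\omega_*/\epsilon_*$. On the other hand,
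\[
-h_a'(\alpha)=\frac{2k}{\pi}\Big(1-\frac{1-s_*^2}{\cos^2\phi}\Big)^{-1/2}
\]
is strictly increasing on $(-a,\epsilon)$. Therefore $h_a'(0)<(h_a(0)-h_a(-a))/a=-(1-\omega_*)/a$. The two bounds give $\omega_*>\epsilon_*/(\epsilon_*+a)=\wc$. Finally, $\omega_*<1$ because $\zeta_a(0)>0$.
\end{proof}

\section{Is the Robustification Bias Unavoidable?}\label{sec:bias}

When its second moment is of order $m^{1-\wH}$, the Huber score has squared bias of order $m^{-\wH}$. In this section we replace $\wH$ by $\omega_*$, and then construct distributions which show that one can go no further. Throughout the section, $m\ge1$, $L=\pi^{-1}\log m$ and $\Theta=\Theta_a$, so that $|e^{L\Theta}|=m^{h_a/2}$.

\subsection{Towards a smaller bias: Extrapolating across scales}

Define
\begin{equation}\label{eq:score}
\Phi_m(z)=e^{z^2}\,\frac{\cosh(L\Theta(z))}{\cosh(L\Theta(0))},\qquad
\psi_m(t)=-\frac1{2\pi i}\int_{(-a)}\frac{\Phi_m(z)\,t^{1+z}}{z(1+z)}\dd z\quad(t>0),
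\end{equation}
and extend $\psi_m$ to an odd function. It is real by conjugate symmetry. With $\sigma^{-z}$ in place of $\Phi_m(z)$, the same integral gives the Huber score. One may therefore think of $\psi_m$ as a signed average of Huber scores over all scales.

\begin{theorem}\label{thm:score}
For every $m\ge1$ and every $\xi$ with law in $\mathcal T(A)$,
\[
|\E\psi_m(\xi)-\E\xi|^2\preccurlyeq m^{-\omega_*}\log(em),\qquad
\E\psi_m(\xi)^2\preccurlyeq m^{1-\omega_*}.
\]
\end{theorem}

\begin{proof}
Since $\cosh$ is even, $\cosh(L\arccos\zeta)$ continues analytically across $[1,\infty)$. Hence $\Phi_m$ is analytic on a neighborhood of $S_a$. We have $\Phi_m(0)=1$ and
\begin{equation}\label{eq:Phi}
|\Phi_m(z)|\le2|e^{z^2}|\,m^{(h_a(z)-\omega_*)/2},\qquad z\in S_a .
\end{equation}
The Gaussian factor justifies the contour shifts and differentiations below. It also gives $|\psi_m(t)|\le C_mt^{1-a}$ and $|\psi_m'(t)|\le C_mt^{-a}$, so \eqref{eq:bias} applies.

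We first bound the second moment. Plancherel's identity on $\re z=-a$ and \eqref{eq:Phi} yield
\[
\int_0^\infty|t^{a-1}\psi_m(t)|^2\frac{\mathrm dt}t+\int_0^\infty|t^{a}\psi_m'(t)|^2\frac{\mathrm dt}t\preccurlyeq m^{1-\omega_*}.
\]
Since $2a-1=-\epsilon$, inequality \eqref{eq:weak} and the Cauchy--Schwarz inequality give
\[
\E\psi_m(\xi)^2\le\int_0^\infty2|\psi_m\psi_m'|\Pr(|\xi|>t)\dd t
\le8A\int_0^\infty|t^{a-1}\psi_m|\,|t^a\psi_m'|\frac{\mathrm dt}t\preccurlyeq m^{1-\omega_*}.
\]

We next bound the bias. Moving the contour across the pole at $0$ gives
\[
w(t):=1-\psi_m'(t)=\frac1{2\pi i}\int_{(\alpha)}\frac{\Phi_m(z)}z\,t^z\dd z,\qquad0<\alpha\le\gamma .
\]
Thus $W(u)=e^{-\gamma u}w(e^u)$ is the inverse Fourier transform of $F(v)=\Phi_m(\gamma+iv)/(\gamma+iv)$. On this line, in the notation of Lemma~\ref{lem:harmonic},
\[
\cosh(L\Theta(\gamma+iv))=\cos\big(L\operatorname{arccosh}(\cosh(kv)/s_*)\big),
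\]
and the derivative of the inner $\operatorname{arccosh}$ is at most $k$ in absolute value. Hence $\|F\|_2\preccurlyeq m^{-\omega_*/2}$ and $\|F'\|_2\preccurlyeq(1+L)m^{-\omega_*/2}$. Splitting the integral at $|u|=1+L$, we obtain
\begin{equation}\label{eq:L1}
\int_0^\infty|w(t)|\,t^{-1-\gamma}\dd t=\|W\|_1\preccurlyeq\sqrt{1+L}\,\|W\|_2+\frac{\|uW\|_2}{\sqrt{1+L}}\preccurlyeq\sqrt{1+L}\;m^{-\omega_*/2}.
\end{equation}
Since $w$ is bounded, $w(t)t^{-1-z}$ is therefore integrable for every $z\in[\epsilon,\gamma]$. By Fourier inversion its integral is $\Phi_m(z)/z$.

Let $\mu=\mu_+-\mu_-$ and write $\Delta(t)=\int t^{-1-z}\mu(\mathrm dz)+R(t)$. Then $|R(t)|\le3At^{-1-\gamma}$ for all $t>0$. For $t\ge1$ this is \eqref{eq:class}, and for $t<1$ it holds because $|\Delta|\le1$ and $t^{-1-z}\le t^{-1-\gamma}$. By \eqref{eq:bias},
\[
\E\xi-\E\psi_m(\xi)=\int\frac{\Phi_m(z)}z\,\mu(\mathrm dz)+\int_0^\infty w(t)R(t)\dd t .
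\]
The first term is $O(m^{-\omega_*/2})$ by \eqref{eq:Phi}, since $h_a=0$ on $\Gamma$. The second is bounded by \eqref{eq:L1}.
\end{proof}

\subsection{Towards the limit: Least favorable tails}

Let $\nu$ be the average of the point mass at $\epsilon$ and the uniform distribution on $[\epsilon,\gamma]$.

\begin{theorem}\label{thm:hard}
For all large $m$ there are a number $\tau_m\asymp m^{-\omega_*/2}$ and laws $Q_{s,z}\in\mathcal T(1)$, for $s\in[-1,1]$ and $z\in[\epsilon,\gamma]$, with the following properties.
\begin{enumerate}
\item[(i)] $Q_{s,z}$ has mean $s\tau_m$, and it satisfies \eqref{eq:class} with $\mu_\pm$ positive multiples of the point mass at $z$.
\item[(ii)] The mixtures $Q_s=\int Q_{s,z}\,\nu(\mathrm dz)$ are affine in $s$ and satisfy $\chi^2(Q_s,Q_0)\preccurlyeq s^2/m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G(z)=\exp(z^2-L\Theta(z))$. This function is analytic on $S_a\setminus\Gamma$, has boundary values on $\Gamma$ from each side, and satisfies $|G|=|e^{z^2}|m^{-h_a/2}$. The real function
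\[
D(t)=\frac1{2\pi i}\int_{(\alpha)}G(z)\,t^{-1-z}\dd z,\qquad t>0,
\]
does not depend on $\alpha\in[-a,\epsilon)$. Mellin inversion gives $\int_0^\infty D=G(0)=m^{-\omega_*/2}$. The choice $\alpha=-a$ gives $|D(t)|\preccurlyeq m^{-1/2}t^{a-1}$. Since $\omega_*<1$, this bound and Plancherel's identity on the same line show that, for large $m$,
\begin{equation}\label{eq:D}
D(1)+\int_1^\infty D(t)\dd t\asymp m^{-\omega_*/2},\qquad
\int_1^\infty D'(t)^2\,t^{2+\epsilon}\dd t\preccurlyeq\frac1m .
\end{equation}
Now push the contour to the right until it runs along $\re z=\gamma$ and along both sides of $[\epsilon,\gamma]$. There $|G|=|e^{z^2}|$. The segment contributes $\pi^{-1}\int_\epsilon^\gamma\im G(z+i0)\,t^{-1-z}\dd z$. We may therefore write
\[
D(t)=\int p(z)\,t^{-1-z}\,\nu(\mathrm dz)+R(t),\qquad |p|\preccurlyeq1,\qquad|R(t)|+t|R'(t)|\preccurlyeq t^{-1-\gamma}.
\]
Multiply $D$ by a small constant so that both implied constants are at most $1/2$. This preserves \eqref{eq:D}.

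Put $c_0=\epsilon/16$ and $\tau_m=2c_0\big(D(1)+\int_1^\infty D\big)$. Define $Q_{s,z}$ outside $[-1,1]$ by the decreasing tail functions
\[
\Pr(\pm\xi>t)=c_0\big[(1\pm s\,p(z))\,t^{-1-z}+t^{-1-\gamma}\pm sR(t)\big],\qquad t\ge1 .
\]
These tails have total mass $4c_0$. Their contribution to the mean is at most $4c_0/\epsilon=1/4$ in absolute value, and so is $\tau_m$. We can thus divide the remaining mass between $-1$ and $1$ so that the mean is $s\tau_m$. This proves (i).

The tails of $Q_s$ differ from those of $Q_0$ by $\pm c_0sD(t)$, and they contribute exactly $s\tau_m$ to the mean. The atoms of $Q_s$ at $\pm1$ are therefore equal and do not depend on $s$. Outside $[-1,1]$, the density of $Q_0$ is at least $c_0|t|^{-2-\epsilon}/2$. Part (ii) now follows from the second bound in \eqref{eq:D}.
\end{proof}

\section{Convex Losses Can Be Better Mean Calibrated than the Huber Loss}\label{sec:convex}

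The function $\psi_m$ need not be monotone, and we will apply it to the responses. In this section we ask what can be achieved by a convex loss of the residuals, as in \eqref{eq:scheme}. We first construct a good loss and then prove that its exponent is optimal.

\begin{proposition}\label{prop:convex}
Fix $0<\theta<\epsilon_*$ and $0<\eta\le1/2$. For every $\sigma\ge1$ there is a regular convex loss whose score satisfies
\[
\psi'=1\text{ on }[0,1],\qquad|\psi'-1|\le\eta\text{ on }[0,\sigma],\qquad0\le\psi'\le1+\eta,\qquad\psi'=0\text{ on }[e\sigma,\infty),
\]
and such that $|\E\psi(\xi)-\E\xi|\preccurlyeq\sigma^{-\theta}$ for every $\xi$ with law in $\mathcal T(A)$. The loss does not depend on $A$.
\end{proposition}

\begin{proof}
Put $U=\log\sigma$. Let $\mathcal G$ be the set of measurable functions $g$ that vanish on $(-\infty,0)$ and satisfy $|g(u)-\int e^{-zu}\mu(\mathrm dz)|\le e^{-\gamma u}$ for $u\ge0$, for some signed measure $\mu$ on $[\epsilon,\gamma]$ of total variation at most $1$. This set is convex and symmetric. Fix a smooth probability density $\varphi$ supported in $[0,1]$, and let $\tilde g(u)=\int\varphi(u')g(u+u')\dd u'$. We claim that
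\begin{equation}\label{eq:range}
\int_U^\infty|\tilde g|\le\eta\int_{-1}^U|\tilde g|+Ce^{-\theta U}\qquad\text{for all }g\in\mathcal G .
\end{equation}

Let $\tau=\|\tilde g\|_1\le2/\epsilon$, which we may assume to be positive, and let $F(z)=\int\tilde g(u)e^{zu}\dd u$. Then $|F|\le\tau$ on the imaginary axis. Writing $R$ for the remainder in the definition of $\mathcal G$, we have
\[
F(z)=\Big(\int\varphi(u)e^{-zu}\dd u\Big)\Big(\int\frac{\mu(\mathrm dz')}{z'-z}+\int_0^\infty R(u)e^{zu}\dd u\Big).
\]
This formula continues $F$ analytically to $S_0\setminus\Gamma$. The first factor decays faster than any power of $|z|$ in $S_0$, and the second is at most $2/\operatorname{dist}(z,\Gamma)$.

By Lemma~\ref{lem:harmonic}(iii) we can fix $\alpha\in(0,\epsilon)$ and $\iota>0$ such that $h_0(\alpha)-2\iota=1-\alpha/\theta>0$. The set $\{h_0\ge\iota\}$ has positive distance from $\Gamma$. Indeed, $h_0$ is continuous and vanishes on the compact segment $[\epsilon,\gamma]$, and $h_0(z)\le1-\re z/\gamma$ by the maximum principle. Hence, for every $j\ge0$,
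\begin{equation}\label{eq:decay}
|F(z)|\le C_j(1+|z|)^{-j}\qquad\text{on }\{h_0\ge\iota\},
\end{equation}
where we take $C_0\ge2/\epsilon$. The maximum principle on $\{h_0>\iota\}$ gives
\[
\log\frac{|F(z)|}{C_0}\le\frac{h_0(z)-\iota}{1-\iota}\,\log\frac\tau{C_0}.
\]
By Lemma~\ref{lem:harmonic}(ii), it follows that $|F(\alpha+iv)|\preccurlyeq\tau^{h_0(\alpha)-\iota}$ for all $v$. Take the geometric mean of this bound and \eqref{eq:decay}, with weights $1-\iota$ and $\iota$ and with $j\ge2/\iota$. The result is
\[
|F(\alpha+iv)|\preccurlyeq\tau^{1-\alpha/\theta}(1+|v|)^{-2}.
\]
Fourier inversion gives $|\tilde g(u)|\preccurlyeq\tau^{1-\alpha/\theta}e^{-\alpha u}$, and so
\[
\int_U^\infty|\tilde g|\preccurlyeq\tau\,(e^{-\theta U}/\tau)^{\alpha/\theta}.
\]
If $\tau\ge Ce^{-\theta U}$ with $C$ large, this integral is at most $\eta\tau/(1+\eta)$, which implies \eqref{eq:range}. Otherwise it is at most $\tau\le Ce^{-\theta U}$. This proves the claim.

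We now dualize. For $\chi\in L^\infty[-1,U]$ with $\|\chi\|_\infty\le\eta$, let
\[
J(\chi,g)=\int_U^\infty\tilde g-\int_{-1}^U\chi\tilde g .
\]
This function is affine in each variable and weak-$*$ continuous in $\chi$, which ranges over a weak-$*$ compact convex set. The minimax theorem \cite{KyFan} and \eqref{eq:range} give $\min_\chi\sup_gJ=\sup_g\min_\chi J\le C\sigma^{-\theta}$. Since $\mathcal G$ is symmetric, a minimizer $\chi$ satisfies $|J(\chi,g)|\le C\sigma^{-\theta}$ on $\mathcal G$.

Extend $\chi$ by zero. Define the odd function $\psi$ by $\psi'=1$ on $[0,1]$ and
\[
\psi'(e^u)=\big(\varphi*(\mathbf 1_{(-\infty,U]}+\chi)\big)(u),\qquad u>0 .
\]
The stated bounds on $\psi'$ are immediate. The function $g(u)=e^u\Delta(e^u)\mathbf 1_{u\ge0}/(2A)$ belongs to $\mathcal G$, and \eqref{eq:bias} reads $\E\xi-\E\psi(\xi)=2A\,J(\chi,g)$. This completes the proof.
\end{proof}

For a regular convex loss, define
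\[
b(\psi)=\sup_\xi|\E\psi(\xi)|,\qquad V(\psi)^2=\sup_\xi\E\psi(\xi)^2,
\]
where $\xi$ ranges over centered variables with law in $\mathcal T(1)$.

\begin{proposition}\label{prop:converse}
Fix $\theta>\epsilon_*$. Every regular convex loss satisfies $b(\psi)\succcurlyeq V(\psi)^{-\theta/a}$. Consequently,
\[
b(\psi)^2+V(\psi)^2/m\succcurlyeq m^{-\theta/(\theta+a)}\qquad\text{for all }m\ge1 .
\]
\end{proposition}

\begin{proof}
Write $b=b(\psi)$ and $V=V(\psi)$, and assume $V<\infty$. For $z\in\Gamma$ and $\phi\in\mathbb R$, let $D(t)=\re(e^{i\phi}t^{-1-z})/|1+z|$. Define a law by the decreasing tails
\[
\Pr(\pm\xi>t)=c_0(t^{-1-\epsilon}\pm D(t)),\qquad t\ge1,\qquad c_0=\epsilon/16,
\]
and divide the remaining mass between $-1$ and $1$ so that $\E\xi=0$. This law belongs to $\mathcal T(1)$, because $D$ is an admissible power if $z\in[\epsilon,\gamma]$ and an admissible remainder if $\re z=\gamma$. Since $|\xi|\ge1$ and $\psi(1)=1$, we have $V\ge1$ and $\E\psi(\xi)=2c_0\int_1^\infty(\psi'-1)D$. Optimizing over $\phi$, we find that
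\[
\Phi(z):=1-z\int_1^\infty\psi'(t)\,t^{-1-z}\dd t\qquad\text{satisfies}\qquad|e^{z^2}\Phi(z)|\preccurlyeq b\quad\text{on }\Gamma .
\]

Monotonicity of $\psi$ gives $2c_0t^{-1-\epsilon}\psi(t)^2\le V^2$ for $t\ge1$. Hence $\psi(t)\preccurlyeq\min\{t,Vt^{1-a}\}$. For $0<\delta<a$, integration by parts and a split at $t=V^{1/a}$ yield
\[
\int_1^\infty\psi'(t)\,t^{\delta-1}\dd t\le\int_1^\infty\psi(t)\,t^{\delta-2}\dd t\le C_\delta V^{\delta/a}.
\]
As $\psi'\ge0$, the function $\Phi$ is analytic on $\re z>-a$, and $|e^{z^2}\Phi(z)|\preccurlyeq V^{\delta/a}$ on $S_\delta$. Put $h=h_\delta(0)$. The maximum principle in $S_\delta\setminus\Gamma$ gives
\[
1=\Phi(0)\preccurlyeq V^{\delta h/a}\,b^{1-h}.
\]
By Lemma~\ref{lem:harmonic}(iii), $\delta h/(1-h)\to\epsilon_*$ as $\delta\downarrow0$. A small fixed $\delta$ therefore gives the first claim. The second follows by considering whether or not $V^2\ge m^{a/(\theta+a)}$.
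\end{proof}

We can now state the comparison theorem. Let $\mathcal R(f)=\E\ell(y-f(x))$, and let $\mathcal H_\sigma=\{f\in\HK:\|f\|_\infty\le\sigma/2\}$ be the effective hypothesis space of \cite{FW25}.

\begin{theorem}\label{thm:comparison}
Fix $0<\theta<\epsilon_*$ and $0<\eta\le1/2$, and use the loss of Proposition~\ref{prop:convex}. Under Assumption~\ref{ass:tail}, for all large $\sigma$ and all $f\in\mathcal H_\sigma$,
\[
\big|\mathcal R(f)-\mathcal R(f^\star)-\|f-f^\star\|_{2,\rho}^2\big|\le3\eta\|f-f^\star\|_{2,\rho}^2+C\sigma^{-2\theta}.
\]
Conversely, let $\theta>\epsilon_*$. No family of regular convex losses with Lipschitz constants $O(\sigma)$ satisfies $\mathcal R(f)-\mathcal R(f^\star)\ge-C\sigma^{-2\theta}$ on $\mathcal H_\sigma$ for all large $\sigma$ and all distributions obeying Assumption~\ref{ass:tail}.
\end{theorem}

\begin{proof}
Let $\sigma\ge4M$ and $u=f(x)-f^\star(x)$, so that $|u|\le3\sigma/4$. Taylor's formula gives
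\[
\ell(\varepsilon-u)-\ell(\varepsilon)=-2u\psi(\varepsilon)+u^2\int_0^12(1-s)\,\psi'(\varepsilon-su)\dd s .
\]
The integral lies between $(1-\eta)\mathbf 1_{|\varepsilon|\le\sigma/4}$ and $1+\eta$. For large $\sigma$, its conditional mean is therefore within $2\eta$ of $1$. By Lemma~\ref{lem:shift} and Proposition~\ref{prop:convex}, $2|u\,\E[\psi(\varepsilon)\mid x]|\le\eta u^2+C\sigma^{-2\theta}$. Integrating over $x$ proves the first claim.

For the converse, the bound $|\psi(t)|\preccurlyeq\min\{|t|,\sigma\}$ and \eqref{eq:weak} give $V(\psi)\preccurlyeq\sigma^a$. Fix $\theta'\in(\epsilon_*,\theta)$. Proposition~\ref{prop:converse} provides a centered noise law in $\mathcal T(1)$ for which $b=\E\psi(\varepsilon)$ satisfies $\sigma^{-\theta'}\preccurlyeq|b|\preccurlyeq1$. Let $f^\star=0$, and let $\rho_x$ be the point mass at a point $x_0$ with $K(x_0,x_0)=\kappa^2$. The function $f=bK_{x_0}/(2\kappa^2)$ belongs to $\mathcal H_\sigma$ for large $\sigma$. The Taylor formula gives $\mathcal R(f)-\mathcal R(f^\star)\le-b^2/2$, which proves the converse.
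\end{proof}

As $\gamma\to\infty$, the critical exponent $2\epsilon_*$ increases to $\pi\epsilon$.

\section{Error Analysis with Power-Law Noise and Error Bounds}\label{sec:rates}

\subsection{Error analysis with power-law noise}

We use the capacity and approximation conditions of \cite{FW25}.

\begin{assumption}\label{ass:capacity}
For some $0<q<2$ and $c_K>0$, and for every $t>0$, the unit ball of $\HK$ can be covered by at most $\exp(c_Kt^{-q})$ balls of radius $t$ in the supremum norm.
\end{assumption}

\begin{assumption}\label{ass:approx}
For some $0<\beta\le1$ and $B>0$, and for every $\lambda>0$,
\[
\mathcal D(\lambda):=\min_{f\in\HK}\big\{\|f-f^\star\|_{2,\rho}^2+\lambda\|f\|_K^2\big\}\le B\lambda^\beta .
\]
\end{assumption}

We denote the minimizer by $f_\lambda$. Let $T=\E[K_x\otimes K_x]$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. In $L^2(\rho_x)$, the unit ball of $\HK$ contains a $j$-dimensional ball of radius $\sqrt{\lambda_j}$, and covering that ball at half its radius takes at least $2^j$ balls. Assumption~\ref{ass:capacity} thus gives, for every $\rho_x$,
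\begin{equation}\label{eq:eigen}
\lambda_j\preccurlyeq j^{-2/q},\qquad d_\lambda:=\tr\big(T(T+\lambda)^{-1}\big)\preccurlyeq\lambda^{-q/2}.
\end{equation}
Balancing $\lambda^\beta$ against $(d_\lambda/n)^\omega$ leads to the rate $n^{-r(\omega)}$, where
\[
r(\omega)=\frac{2\beta\omega}{2\beta+q\omega},\qquad\text{that is,}\qquad\frac1{r(\omega)}=\frac1\omega+\frac q{2\beta}.
\]
The function $r$ is strictly increasing.

Our main estimator is a ridge fit to the transformed responses $\tilde y_i=\psi_m(y_i)$, in which the query point is added with label zero:
\begin{equation}\label{eq:estimator}
\hat f(x)=g_x(x),\qquad g_x=\arg\min_{g\in\HK}\Big\{\sum_{i=1}^n(\tilde y_i-g(x_i))^2+g(x)^2+(n+1)\lambda\|g\|_K^2\Big\}.
\end{equation}
The extra point removes the need for any uniform bound on the hypothesis space.

\begin{proposition}\label{prop:ridge}
Let $\tilde y$ be any transformation of $y$ such that $|\E[\tilde y\mid x]-f^\star(x)|\le b$ and $\E[\tilde y^2\mid x]\le V^2$. Then
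\[
\E\|\hat f-f^\star\|_{2,\rho}^2\le4\big(\mathcal D(\lambda)+b^2+2V^2d_\lambda/n\big).
\]
\end{proposition}

\begin{proof}
Add an independent observation $(x_{n+1},y_{n+1})$. Let $\mathbf K$ be the Gram matrix of the $n+1$ inputs, and let $S=\mathbf K(\mathbf K+(n+1)\lambda I)^{-1}$, so that $0\preceq S\preceq I$. The value $\hat f(x_{n+1})$ is the last coordinate of $(S-\diag S)\tilde{\mathbf y}$. By exchangeability,
\[
\E\|\hat f-f^\star\|_{2,\rho}^2=\frac1{n+1}\,\E\big|(S-\diag S)\tilde{\mathbf y}-\mathbf f^\star\big|^2 .
\]
Write $\tilde{\mathbf y}=\mathbf f^\star+\mathbf b+\mathbf e$, where $\mathbf b$ is the conditional bias and $\mathbf e$ is conditionally centered. The vector in the last display equals
\[
(S-I)\mathbf f^\star+S\mathbf b+S\mathbf e-(\diag S)\tilde{\mathbf y}.
\]
Since $S\mathbf f^\star$ is the ridge fit to noiseless data, comparison with $f_\lambda$ gives $\E|(S-I)\mathbf f^\star|^2\le(n+1)\mathcal D(\lambda)$. Next, $|S\mathbf b|^2\le(n+1)b^2$. Each of the last two terms has conditional mean square at most $V^2\tr S$. Finally, $\tr S$ is the value of the concave map $T\mapsto\tr(T(T+\lambda)^{-1})$ at the empirical covariance operator, so $\E\tr S\le d_\lambda$.
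\end{proof}

For the scheme \eqref{eq:scheme} we localize to functions of size $O(\sigma)$, following the idea of \cite{FW25}.

\begin{proposition}\label{prop:scheme}
Let Assumptions~\ref{ass:tail}--\ref{ass:approx} hold. Fix $\theta>0$ with $\omega:=\theta/(\theta+a)<\beta$, and put $\lambda=n^{-r(\omega)/\beta}$ and $\sigma=\lambda^{-\beta/(2\theta)}$. Suppose that the loss is regular convex, that $\psi'\ge1/2$ on $[-\sigma,\sigma]$, that $|\psi|\le5\sigma$, and that $|\E[\psi(\varepsilon)\mid x]|\preccurlyeq\sigma^{-\theta}$. Then, for large $n$,
\[
\E\|\fz-f^\star\|_{2,\rho}^2\preccurlyeq n^{-r(\omega)} .
\]
\end{proposition}

\begin{proof}
The quantity $P_n=\lambda^{1-\beta/\omega}$ is a positive power of $n$. From $n=\lambda^{-\beta/\omega-q/2}$, \eqref{eq:eigen} and $a<1$, we get
\begin{equation}\label{eq:tuning}
n\lambda\ge P_n,\qquad n\lambda\succcurlyeq P_nd_\lambda,\qquad\sigma^2\lambda\ge P_n\lambda^\beta,\qquad\sigma^{2a}d_\lambda/n\preccurlyeq\lambda^\beta .
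\end{equation}
Let $\|g\|_\lambda^2=\|g\|_{2,\rho}^2+\lambda\|g\|_K^2$ and $k_x=(T+\lambda)^{-1/2}K_x$. Then $\|k_x\|_K^2\le\kappa^2/\lambda$ and $\E\|k_x\|_K^2=d_\lambda$. Also $\|\E[u(x)k_x]\|_K\le\|u\|_{2,\rho}$ for every $u\in L^2(\rho_x)$. Define
\[
Z=\frac1n\sum_{i=1}^n\psi(y_i-f_\lambda(x_i))\,k_{x_i}-\lambda(T+\lambda)^{-1/2}f_\lambda,\qquad
H=\frac1n\sum_{i=1}^n\mathbf 1_{|\varepsilon_i|\le\sigma/2}\;k_{x_i}\otimes k_{x_i}.
\]
The score is $2$-Lipschitz, and $\E[\psi(\varepsilon)^2\mid x]\preccurlyeq\sigma^{2a}$ by \eqref{eq:weak}. Therefore
\begin{gather*}
\|\E Z\|_K\preccurlyeq\sigma^{-\theta}+\sqrt{\mathcal D(\lambda)}\preccurlyeq\lambda^{\beta/2},\\
\E\|Z-\E Z\|_K^2\preccurlyeq\big(\sigma^{2a}d_\lambda+\mathcal D(\lambda)/\lambda\big)/n\preccurlyeq\lambda^\beta .
\end{gather*}

Let $\varrho=\sigma\sqrt\lambda/(4\kappa)$, and let $\Omega$ be the event that $\|Z\|_K<\varrho/16$ and $\|H-\E H\|\le1/4$. We use Bernstein's inequality in Hilbert space \cite{Pinelis}: an average of $n$ i.i.d.\ vectors of norm at most $R$ and second moment at most $v$ is within $C(Rt/n+\sqrt{vt/n})$ of its mean with probability at least $1-2e^{-t}$. It applies to $Z/\varrho$, and to $H$ in the Hilbert--Schmidt norm, with $R\preccurlyeq1/\lambda$ and $v\preccurlyeq d_\lambda/\lambda$. By \eqref{eq:tuning}, $\Pr(\Omega^c)\le4e^{-cP_n}$ for large $n$.

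For large $n$ we also have $\Pr(|\varepsilon|\le\sigma/2\mid x)\ge1/2$ and $|f_\lambda-f^\star|\le\kappa\sqrt{B\lambda^{\beta-1}}+M\le\sigma/4$. If $\|g\|_\lambda\le\varrho$, then $\|g\|_\infty\le\sigma/4$. For indices with $|\varepsilon_i|\le\sigma/2$, the residuals then stay in $[-\sigma,\sigma]$ along the segment from $f_\lambda$ to $f_\lambda+g$. On $\Omega$, the objective $\mathcal J$ of \eqref{eq:scheme} thus satisfies
\begin{align*}
\mathcal J(f_\lambda+g)-\mathcal J(f_\lambda)
&\ge-2\|Z\|_K\|g\|_\lambda+\frac1{2n}\sum_{i=1}^n\mathbf 1_{|\varepsilon_i|\le\sigma/2}\,g(x_i)^2+\lambda\|g\|_K^2\\
&\ge-2\|Z\|_K\|g\|_\lambda+\tfrac18\|g\|_\lambda^2 .
\end{align*}
This is positive when $\|g\|_\lambda=\varrho$. By convexity, $\|\fz-f_\lambda\|_\lambda<\varrho$, and the same inequality then gives $\|\fz-f_\lambda\|_\lambda\le16\|Z\|_K$. Hence $\Omega$ contributes $O(\lambda^\beta)$ to the expected error. On $\Omega^c$, equation \eqref{eq:stationary} gives $\|\fz\|_\infty\le5\kappa^2\sigma/\lambda$. This bound is polynomial in $n$, so the contribution of $\Omega^c$ is negligible.
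\end{proof}

\subsection{Results on error bounds}

Lower bounds require the hypothesis space to be as large as Assumption~\ref{ass:capacity} allows. We say that the capacity exponent $q$ is \emph{sharp} if there is $c>0$ such that, for every $N$, some $N$ points of $\mathcal X$ have a Gram matrix with smallest eigenvalue at least $cN^{1-2/q}$.

Both Assumption~\ref{ass:capacity} and sharpness hold when $\HK$ is the Sobolev space of order $d/q$ on $[0,1]^d$, as for Mat\'ern kernels. The covering bound is classical \cite{BS}. For sharpness, interpolate values $v\in\mathbb R^N$ on a regular grid by disjointly supported bumps. The interpolant has squared norm $O(N^{2/q-1}|v|^2)$.

Let $\mathcal P$ be the set of distributions that satisfy Assumptions~\ref{ass:tail} and~\ref{ass:approx} with fixed constants. For an estimator $f_n$, write
\[
\mathcal E_n(f_n)=\sup_{\rho\in\mathcal P}\E\|f_n-f^\star\|_{2,\rho}^2 .
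\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:capacity} hold. For the lower bounds, suppose also that $q$ is sharp and that $A\ge A_0(\epsilon,\gamma)$. Then $r(\wH)<r(\wc)<r(\omega_*)$, and the following statements hold for large $n$.
\begin{enumerate}
\item[(i)] \textup{(All estimators.)} With $m=n^{r(\omega_*)/\omega_*}$ and $\lambda=n^{-r(\omega_*)/\beta}$, the estimator \eqref{eq:estimator} satisfies
\[
\mathcal E_n(\hat f)\preccurlyeq n^{-r(\omega_*)}\log n .
\]
Every estimator satisfies $\mathcal E_n\succcurlyeq n^{-r(\omega_*)}$. If $\mathcal X$ has no isolated points, this lower bound already holds over distributions of the one-term form \eqref{eq:hall}.

\item[(ii)] \textup{(Regular convex losses.)} If $\beta\ge\wc$ and $0<\omega<\wc$, then \eqref{eq:scheme} with a loss from Proposition~\ref{prop:convex} achieves $\mathcal E_n(\fz)\preccurlyeq n^{-r(\omega)}$. For any $\beta$, if $\wc<\omega<1$, then every deterministic choice of a regular convex loss and of $\lambda>0$ has $\mathcal E_n(\fz)\succcurlyeq n^{-r(\omega)}$.

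\item[(iii)] \textup{(Classical losses.)} If $\beta>\wH$, then Huber regression achieves $\mathcal E_n(\fz)\preccurlyeq n^{-r(\wH)}$. For any $\beta$, there are $\rho_n\in\mathcal P$ under which, with probability tending to one,
\[
\|f-f^\star\|_{2,\rho}^2\succcurlyeq n^{-r(\wH)}
\]
simultaneously for all classical losses, all $\lambda>0$ and all solutions $f$ of \eqref{eq:stationary}.
\end{enumerate}
\end{theorem}

In the well-specified case $\beta=1$, all three exponents are therefore exact.

\begin{proof}
\emph{Upper bounds.} The ordering of the exponents is Lemma~\ref{lem:harmonic}(iv). In (i), the tuning gives $\lambda^\beta=m^{-\omega_*}$ and $md_\lambda\preccurlyeq n$, so the bound follows from Theorem~\ref{thm:score} and Proposition~\ref{prop:ridge}. In (ii), take $\theta=a\omega/(1-\omega)<\epsilon_*$ and combine Lemma~\ref{lem:shift} with Propositions~\ref{prop:convex} and~\ref{prop:scheme}. In (iii), the Huber score has bias $O(\sigma^{-\epsilon})$ by \eqref{eq:weak} and \eqref{eq:bias}, so Proposition~\ref{prop:scheme} applies with $\theta=\epsilon$.

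\medskip
\emph{A common design for the lower bounds.} Given $\omega\in(0,1)$, put
\[
N=\lceil n^{q\omega/(2\beta+q\omega)}\rceil,\qquad m=n/N,\qquad\Lambda=N^{2/q},\qquad\tau=c\,m^{-\omega/2},
\]
where $c$ is a small constant. Then $m^{-\omega}\asymp\Lambda^{-\beta}\asymp n^{-r(\omega)}$, so it suffices to bound errors below by a multiple of $\tau^2$. Let $\rho_x$ be uniform on points $t_1,\dots,t_N$ given by sharpness, let $\mathbf K$ be their Gram matrix, and let $W=N\mathbf K^{-1}$. We identify a function $f$ with its vector of values $\mathbf f$ and write $|v|_N^2=N^{-1}\sum_jv_j^2$.

The eigenvalues of $W$ are $1/\lambda_1,\dots,1/\lambda_N$. Sharpness and \eqref{eq:eigen} give
\begin{equation}\label{eq:W}
\|W\|\preccurlyeq\Lambda,\qquad\tr W\succcurlyeq N\Lambda .
\end{equation}
For $\mathbf s\in\{-1,1\}^N$, let $f_{\mathbf s}$ be the minimum-norm interpolant of $\tau\mathbf s$. Its squared RKHS norm is $\tau^2\mathbf s^\top W\mathbf s/N\preccurlyeq\tau^2\Lambda$. If $f^\star=f_{\mathbf s}$, comparison with $0$ and with $f_{\mathbf s}$ gives
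\begin{equation}\label{eq:admissible}
\mathcal D(\lambda)\preccurlyeq\tau^2\min\{1,\Lambda\lambda\}\le\tau^2\Lambda^\beta\lambda^\beta\preccurlyeq c^2\lambda^\beta .
\end{equation}
So Assumption~\ref{ass:approx} holds when $c$ is small.

\medskip
\emph{Lower bound in (i).} Take $\omega=\omega_*$. Given $x=t_j$, let $y$ have the law $Q_{s_j\tau/\tau_m}$ of Theorem~\ref{thm:hard}, so that $f^\star=f_{\mathbf s}$. If two sign vectors differ in one coordinate, the squared Hellinger distance between the laws of one observation is $O(c^2/(Nm))=O(c^2/n)$. For small $c$, the laws of the whole sample are then within total variation distance $1/2$. By Assouad's lemma \cite[Theorem 2.12]{Tsybakov}, every estimator of $\mathbf s$ makes at least $N/4$ sign errors in expectation for some $\mathbf s$. An estimate of $f^\star(t_j)$ with the wrong sign contributes at least $\tau^2/N$ to the prediction error. Hence $\mathcal E_n\ge\tau^2/4$.

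For the one-term form, replace each $t_j$ by a cluster of $J$ distinct nearby points, and let $\rho_x$ be uniform on all of them. By continuity, for small clusters every $f_{\mathbf s}$ is uniformly as close as we wish to $s_j\tau$ on the $j$th cluster. In particular, \eqref{eq:admissible} still holds. Attach independent labels $z(x)\sim\nu$ to the points, and let $y$ given $x$ have the law $Q_{f_{\mathbf s}(x)/\tau_m,\,z(x)}$. For each realization of the labels, this distribution satisfies \eqref{eq:hall} and has regression function $f_{\mathbf s}$.

The sampled inputs are distinct with probability at least $1-n^2/J$. On that event, averaging over the labels makes the responses conditionally independent with laws $Q_{f_{\mathbf s}(x_i)/\tau_m}$. For large $J$ and small clusters, the averaged sample laws of neighboring sign vectors are thus within total variation distance $3/4$. Apply Assouad's lemma to the signs of the cluster averages of the estimator. It again gives a lower bound of order $\tau^2$, for the risk averaged over the labels and hence for some realization of them.

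\medskip
\emph{Preparation for (ii) and (iii).} The average of $\mathbf s^\top W\mathbf s$ over all sign vectors is $\tr W$. By \eqref{eq:W} we can fix $\mathbf s$ with
\begin{equation}\label{eq:signs}
\Lambda\preccurlyeq\frac1N\sum_j|(W\mathbf s)_j|\le|W\mathbf s|_N\preccurlyeq\Lambda .
\end{equation}
Let $n_j$ be the number of inputs equal to $t_j$. Since $m$ grows like a power of $n$, the event $\Omega$ that $m/2\le n_j\le2m$ for all $j$ has probability tending to one. Evaluating \eqref{eq:stationary} at the design points gives
\begin{equation}\label{eq:cells}
\Psi(\mathbf f)=\lambda W\mathbf f,\qquad\text{where}\quad\Psi_j(\mathbf f)=\frac1m\sum_{i:\,x_i=t_j}\psi(y_i-f(t_j)) .
\end{equation}

\medskip
\emph{Lower bound in (ii).} On $\Omega$ the map $\Psi$ is $4$-Lipschitz. Suppose first that $\lambda\Lambda\ge1$. Take $f^\star=f_{\mathbf s}$ and no noise, and let $\mathbf e=\mathbf f-\tau\mathbf s$. Since $\Psi(\tau\mathbf s)=0$, equation \eqref{eq:cells} gives
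\[
\lambda\tau|W\mathbf s|_N\le(4+\lambda\|W\|)\,|\mathbf e|_N .
\]
By \eqref{eq:W} and \eqref{eq:signs}, $|\mathbf e|_N\succcurlyeq\tau$ on $\Omega$.

Suppose next that $\lambda\Lambda<1$. Take $f^\star=0$, and let the noise be independent of $x$ with any centered law in $\mathcal T(1)$. On $\Omega$, equation \eqref{eq:cells} gives $|\Psi(0)|_N\le(4+\lambda\|W\|)|\mathbf f|_N\preccurlyeq|\mathbf f|_N$. Conditionally on inputs in $\Omega$,
\[
\E\Psi_j(0)^2=\frac{n_j(n_j-1)(\E\psi(\varepsilon))^2+n_j\E\psi(\varepsilon)^2}{m^2}\succcurlyeq(\E\psi(\varepsilon))^2+\frac{\E\psi(\varepsilon)^2}m .
\]
Take the supremum over the noise law and apply Proposition~\ref{prop:converse} with $\theta=a\omega/(1-\omega)>\epsilon_*$. This gives $\mathcal E_n(\fz)\succcurlyeq m^{-\omega}$.

\medskip
\emph{Lower bound in (iii).} Take $\omega=\wH$, so that $\tau=c\,m^{-\epsilon/(1+\epsilon)}\le1/4$. By \eqref{eq:signs} and the Paley--Zygmund inequality, a fixed fraction of the indices satisfy $|(W\mathbf s)_j|\succcurlyeq\Lambda$. Replacing $\mathbf s$ by $-\mathbf s$ if necessary, we obtain a set $I$ with $|I|\succcurlyeq N$ on which $(W\mathbf s)_j\succcurlyeq\Lambda$.

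Let $f^\star=f_{\mathbf s}$, and let the noise be independent of $x$ with
\[
\Pr(\varepsilon=-1/2)=1-c_1,\qquad\Pr(\varepsilon>t)=c_1t^{-1-\epsilon}\quad(t\ge1),\qquad c_1=\frac\epsilon{2+3\epsilon}.
\]
This noise is centered. By Lemma~\ref{lem:shift}, the resulting distribution belongs to $\mathcal P$ when $A\ge A_0$.

Call $j$ \emph{deficient} if the noise variables observed at $t_j$ have average at most $-\tau$. As $l\to\infty$, the sums $l^{-1/(1+\epsilon)}\sum_{i\le l}\varepsilon_i$ converge in law to a nondegenerate stable variable of index $1+\epsilon>1$, whose support is the whole line \cite{Feller}. Given inputs in $\Omega$, the indices are thus deficient independently, each with probability bounded away from zero. With probability tending to one, a fixed fraction of $I$ is deficient. This event involves neither the loss nor $\lambda$.

Let $f$ solve \eqref{eq:stationary} for a classical loss, and put $\mathbf e=\mathbf f-\tau\mathbf s$. Suppose that $j\in I$ is deficient and $|e_j|\le\tau$. Every negative residual at $t_j$ equals $-t_*$, where $t_*=1/2+e_j\in[1/4,3/4]$, and every positive residual is at least $3/4$. As the weight $\psi(t)/t$ is nonnegative and nonincreasing,
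\[
\Psi_j(\mathbf f)\le\frac{\psi(t_*)}{t_*}\cdot\frac1m\sum_{i:\,x_i=t_j}(\varepsilon_i-e_j)\le0 .
\]
By \eqref{eq:cells}, $(W\mathbf f)_j\le0$, and so $|(W\mathbf e)_j|\ge\tau(W\mathbf s)_j\succcurlyeq\tau\Lambda$. Every deficient $j\in I$ therefore satisfies $e_j^2+\Lambda^{-2}(W\mathbf e)_j^2\succcurlyeq\tau^2$. Summing over these indices and using $\|W\|\preccurlyeq\Lambda$ gives $|\mathbf e|_N^2\succcurlyeq\tau^2$. This completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Extended Discussion and Perspectives}\label{sec:discussion}

\subsection{Why does the shape of the loss change the rate?}

A bare tail bound allows terms such as $t^{-1-\epsilon}\cos(v\log t)$. To control them, the transform $\Phi$ must be small on the whole line $\re z=\epsilon$, and the Huber transform $\sigma^{-z}$ does this in the most economical way. For power-law tails, $\Phi$ has to be small only on a real segment and on a more distant line. It can achieve this by oscillating along the segment, as a Chebyshev polynomial does.

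A classical loss cannot use this freedom. Its weights decrease, so with one-sided noise all its errors have the same sign. A convex loss can give some moderately large residuals extra weight, to stand in for the extreme ones that it discounts. Monotonicity of the score limits how far this can go, which is why $\wc<\omega_*$. Quadratic behavior near zero and linear growth at infinity therefore do not determine the rate: the Huber loss and the loss of Proposition~\ref{prop:convex} share both properties.

\subsection{Linear models, confidence, and a safeguard}

Suppose that $\HK$ has dimension $D\le n$ and contains $f^\star$. Then $d_\lambda\le D$. With $m=n/D$ and small $\lambda$, Theorem~\ref{thm:score} and Proposition~\ref{prop:ridge} give squared error of order $(D/n)^{\omega_*}\log(en/D)$ for every design. This may be compared with the rate $(D/n)^{\wH}$, which is optimal under a moment condition \cite{TLSJ}. For estimating a single mean over $\mathcal T(A)$, Theorems~\ref{thm:score} and~\ref{thm:hard} with $m=n$ show that the minimax squared error is $n^{-\omega_*}$, up to a logarithm.

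The usual median device gives exponential confidence. Compute \eqref{eq:estimator} on $k$ equal blocks and take the pointwise median. By the inequalities of Markov and Hoeffding, with probability at least $1-e^{-k/32}$, three quarters of the blocks have error at most eight times the expected error. At each $x$, at least $k/4$ of these blocks are at least as far from $f^\star(x)$ as the median is. The error of the median is then at most $32$ times the expected error of one block, which is $O((k/n)^{r(\omega_*)}\log n)$.

The new scores rely on Assumption~\ref{ass:tail}, but the estimator can be protected against its failure. Let $\hat f_0$ be \eqref{eq:estimator} with the Huber score of scale $m^{1/(1+\epsilon)}$ in place of $\psi_m$, tuned for $\wH$. By Proposition~\ref{prop:ridge}, its risk is $O(n^{-r(\wH)})$ as soon as \eqref{eq:weak} holds conditionally on $x$. Train $\hat f$ and $\hat f_0$ on half of the sample and clip both to $[-M,M]$. Return $\hat f$ if their mean squared difference on the other inputs is at most $u_n=n^{-r(\wH)}\log n$, and return $\hat f_0$ otherwise.

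Under Assumption~\ref{ass:tail}, Markov's inequality shows that $\hat f$ is returned with probability tending to one. Under \eqref{eq:weak} alone, Chebyshev's inequality shows that a true squared difference above $2u_n$ is accepted with probability $O(1/(nu_n))=o(1)$. The error is then $O(u_n)$ in probability. The faster rate thus costs at most a logarithmic factor when the power-law model is wrong.

\subsection{What is not settled}

Assumption~\ref{ass:tail} is stronger than the moment condition of \cite{FW25}, and its constant is uniform in $x$. The minimax bounds differ by a factor $\log n$, and the convex bounds match only in the exponent. The upper bounds for \eqref{eq:scheme} restrict $\beta$, although the bound for \eqref{eq:estimator} does not. The lower bounds are worst-case over marginals, and they use discrete marginals that depend on $n$.

The convex loss is obtained from an infinite-dimensional linear program, and we have no closed form for it. Our tuning uses $\beta$, $q$ and valid values of $\epsilon$ and $\gamma$. We do not know the cost of adapting to $\epsilon$ and $\gamma$ jointly.

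\section{Conclusion}\label{sec:conclusion}

The bias $\sigma^{-\epsilon}$ of robust regression is the right price when only a moment bound is known. For power-law noise it is too high, even if the tail index and the skewness vary arbitrarily with the covariate. In that setting, classical losses, regular convex losses and general estimators obey three different rates, with exponents given by \eqref{eq:exponents}. The best of these rates is attained, up to a logarithm, by transforming each response once and solving a ridge problem.

\end{document}
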